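\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\head}[1]{\bigskip\textit{#1.}}
\newcommand{\done}{\hfill$\square$}
\begin{document}
\title{The price of a completion guarantee\\ in an $M/M/1$ queue with long deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm real time system can shed load by refusing some jobs on arrival and guaranteeing completion of the rest, or by discarding jobs later. We determine what the guarantee costs when both are done optimally. The system is a preemptive single server with Poisson arrivals and exponential service times of unit mean, known on arrival. The relative deadlines are independent and identically distributed, and lie between fixed positive multiples of their mean $D$. As $D\to\infty$ and the load $\lambda$ tends to one at any rate, we find, with sharp constants, the smallest loss ratios achievable by admission control, by online scheduling and by clairvoyant scheduling. In this limit the guarantee is free if and only if $1-\lambda\le D^{-1/2+o(1)}$, and knowledge of the future improves on the best online loss ratio by a factor of at most two. Over all loads, the largest factor by which the guarantee raises the smallest loss ratio is $(1+o(1))\log D/\log\log D$.
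\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{job} in a firm real time system is worthless once its deadline has passed. When the workload is random, some jobs must be given up, and the designer has to choose the moment at which this is done. An early decision lets a refused client go elsewhere, and assures an accepted client of timely service. A late decision is made with more information. It is therefore natural to ask how much an early decision adds to the loss ratio, the long run fraction of jobs that are not completed.

We study this question for a single processor with an infinite buffer and free preemption, which is empty at time zero. Jobs arrive in a Poisson stream of rate $\lambda$. Their service times, or sizes, are exponential with mean one. Their relative deadlines, which run till the end of service, have a distribution $G$ with mean $D$. All these variables are independent, and the size and deadline of a job are revealed when it arrives. Throughout, we assume that
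\begin{equation}\label{support}
G\ \text{is concentrated on}\ [aD,bD],
\end{equation}
where $0<a\le1\le b$ are fixed. Deterministic deadlines are included.

Among policies that ignore service times, earliest deadline first (\textit{EDF}) minimizes the loss ratio \cite{tp}. It also minimizes lost work, and its heavy traffic behaviour was obtained by Kruk, Lehoczky, Ramanan and Shreve \cite{klrs}. Das, Jenkins and Sengupta \cite{djs} compared two ways of using the service times. Exact admission control (\textit{EAC}) refuses an arriving job if admitting it would cause a deadline to be missed. The early discarding technique (\textit{EDT}) admits every job, and drops one that reaches the server too late to finish. Among six combinations of these devices with \textit{EDF} and first come first served (\textit{FCFS}), they ranked \textit{EDF-EDT} first, and attributed its advantage to the later decision. They went on to analyse \textit{FCFS-EAC} exactly \cite{djs2} and \textit{EDF-EDT} approximately \cite{djs3}. These rules act only when they are forced to, so comparing them does not reveal what the timing of the decision is worth.

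That question has been studied for worst case inputs, under the name of commitment. Commitment on arrival admits no bounded competitive ratio for the number of completed jobs \cite{cemss}, while commitment at the start of service does not change the order of the best deterministic ratio \cite{ems}. Such results count successes, and say little about a system in which losses are rare. For stochastic inputs, Hyyti\"a, Righter and Virtamo \cite{hrv} derived the optimal size-aware admission rule for an \textit{FCFS} server with soft deadlines on waiting time. Spencer, Sudan and Xu \cite{ssx} and Xu \cite{xu} showed that a sufficiently long view of the future sharply reduces the delay under admission control, and Bray \cite{bray} found the corresponding scale for a loss network. The idea of ranking classes of policies by their information comes from this line of work. We know of no earlier determination of the effect of commitment on the optimal loss ratio of the present queue.

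In this article, we compare the best policies of three classes: admission controllers, online policies that may discard at any time, and clairvoyant policies. For long deadlines and load tending to one, a single formula gives the smallest loss ratio of each class to first order. It depends on $G$ only through $D$. The first two classes separate when the spare capacity $1-\lambda$ passes $D^{-1/2}$. Beyond this point the price of the guarantee grows, and its maximum over all loads is asymptotic to $\log D/\log\log D$.

Section~\ref{heavy} states the heavy traffic results, and Section~\ref{all} treats arbitrary loads. Section~\ref{concl} contains some remarks, and all proofs are collected in the appendix.

\section{Smallest loss ratios in heavy traffic}\label{heavy}
The loss ratio of a policy is the upper limit, as $T\to\infty$, of the expected number of jobs that arrive in $[0,T]$ and are not completed, divided by $\lambda T$. Policies may idle, randomize and depend on $\lambda$ and $G$. We consider the following classes.
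\begin{enumerate}
\item A \textit{clairvoyant} policy (\textit{CL}) knows the entire input in advance.
\item An \textit{online} policy (\textit{ON}) knows only the jobs that have arrived.
\item An \textit{admission control} policy (\textit{AC}) is an online policy that irrevocably accepts or refuses each job on arrival, and completes every accepted job.
\end{enumerate}
Let $\alpha^G_{\cC}$ be the infimum of the loss ratio over the class $\cC$. Then $0<\alpha^G_{CL}\le\alpha^G_{ON}\le\alpha^G_{AC}$. Put
\[
\e=1-\lambda,\qquad \gamma=|\e|+\frac1D,\qquad
\alpha_0=\frac{\e}{e^{\e D}-1},\qquad g(K)=\int_0^Ke^{-\e z}\,dz,
\]
with $\alpha_0=1/D$ when $\e=0$. Write $\e^+$ and $\e^-$ for the positive and negative parts of $\e$. By \textit{heavy traffic} we mean any sequence of systems satisfying (\ref{support}) along which $D\to\infty$ and $\e\to0$. No relation between $\e$ and $D$ is imposed, and $\e$ may have either sign.

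\head{Theorem 1} In heavy traffic, $\alpha^G_{\cC}\sim\alpha_0/g(K_{\cC})$ for each of the three classes, where
\[
K_{AC}=\log\frac1\gamma,\qquad
K_{ON}=\log\Bigl(\frac1\gamma+\e^+D\Bigr),\qquad
K_{CL}=\log\frac1{\e^-+1/D}.
\]

\bigskip
With deterministic deadlines, the loss ratio of plain \textit{EDF} is $\e/(e^{\e D}-\lambda)\sim\alpha_0$ \cite{barrer}. Thus $g(K_{\cC})$ is the factor that the class gains over this benchmark. Whenever $\e K_{\cC}\to0$, as is always the case for admission control, the factor is asymptotic to $K_{\cC}$.

\head{Example 1} At $\lambda=1$, all three loss ratios are asymptotic to $1/(D\log D)$. For $\lambda=1-D^{-\beta}$ with $0<\beta<1$, we have $\alpha_0\sim D^{-\beta}\exp(-D^{1-\beta})$ and
\[
\alpha^G_{AC}\sim\frac{\alpha_0}{\beta\log D},\qquad
\alpha^G_{ON}\sim\frac{\alpha_0}{\max(\beta,1-\beta)\log D},\qquad
\alpha^G_{CL}\sim\frac{\alpha_0}{\log D}.
\]
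Hence the guarantee costs nothing to first order for $\beta\ge1/2$, and costs the factor $(1-\beta)/\beta$ for $\beta<1/2$.

\bigskip
The next proposition gives the general form of this transition, and bounds the value of clairvoyance.

\head{Proposition 1} In heavy traffic, $\alpha^G_{AC}\sim\alpha^G_{ON}$ if and only if $1-\lambda\le D^{-1/2+o(1)}$. Moreover, $\alpha^G_{ON}\le(2+o(1))\,\alpha^G_{CL}$, and the factor $2$ is attained at $\lambda=1-D^{-1/2}$.

\bigskip
The proof of Theorem~1 rests on an auxiliary queue, which receives the jobs in order of deadline and issues a token whenever $K$ units of work have to be shed. The upper bounds come from policies that give up one job of size about $K$ per token. The lower bounds show that, for $K$ larger than $K_{\cC}$, a policy of the class $\cC$ cannot identify enough useful jobs of size above $K$ to do better.

\section{Arbitrary load}\label{all}
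Away from critical load, the three classes are within a constant factor of one another.

\head{Proposition 2} For every $D$ and every $\lambda<1$, we have $\alpha^G_{AC}\le\alpha^G_{EDF\mbox{-}EAC}\le\alpha^G_{CL}/(1-\lambda)$, where the middle term is the loss ratio of \textit{EDF-EAC}. For $\lambda>1$, we have $\alpha^G_{CL}\ge(1-1/\lambda)^2/2$.

\bigskip
Together with Theorem~1, this determines the worst price of the guarantee.

\head{Theorem 2} As $D\to\infty$, for any deadline distributions satisfying (\ref{support}),
\[
\sup_{\lambda>0}\frac{\alpha^G_{AC}}{\alpha^G_{ON}}\ \sim\
\sup_{\lambda>0}\frac{\alpha^G_{AC}}{\alpha^G_{CL}}\ \sim\ \frac{\log D}{\log\log D}.
\]
Both suprema are asymptotically attained at $1-\lambda=1/(\log D\,\log\log D)$.

\bigskip
In particular, no admission controller stays within a constant factor of the best online policy for all $\lambda$ and $D$, even when deadlines are deterministic.

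\section{Concluding Remarks}\label{concl}
Theorem~1 has the following informal explanation when $\e\gg1/D$. Overloads are rare, and each calls for shedding about $1/\e$ units of work. If $M$ jobs are available for this purpose, the work can be taken from jobs of size about $\log(\e M)$. An admission controller can usefully act only on the $\e^{-2}$ or so jobs that arrive after the overload has become likely. An online policy can also reach the jobs already waiting, which number about $D$. A clairvoyant policy can reach all the $D/\e$ jobs that built up the backlog. The waiting jobs make a difference exactly when $D$ exceeds $\e^{-2}$.

This supports the intuition of \cite{djs} that a later decision is valuable, and shows where it applies. In heavy traffic, the later decision gives a first order gain only when the loss ratio is below roughly $e^{-\sqrt D}$. At higher loads, a controller that selects jobs by size can offer guarantees at no first order cost.

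Theorems~1 and~2 are asymptotic, and the gains are logarithmic, so convergence may be slow. Assumption (\ref{support}) excludes deadline distributions with mass near zero, such as the exponential. We have not determined the price of the guarantee for such distributions, for renewal arrivals, or for other service time distributions.

\appendices
\section{Proofs of the results}
\subsection{Preliminaries}
Job $j$ has arrival epoch $t_j$, size $X_j$, relative deadline $d_j$ and \textit{window} $[t_j,u_j]$, where $u_j=t_j+d_j$. We say that it is due at $u_j$. The work of a set of jobs is the sum of their sizes. For a set $S$ of jobs, the \textit{excess} $Y_S(s,u)$ is the work of the jobs of $S$ with windows in $[s,u]$, minus $u-s$. We omit $S$ when it consists of all jobs. A finite set is feasible (can be completed) if and only if no interval has positive excess, and in that case \textit{EDF} completes it \cite{horn}.

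The triples $(t_j,d_j,X_j)$ form a Poisson process. We use two standard facts about such a process \cite{lp}. The Mecke formula says that an expected sum over jobs can be computed by inserting one job into the process and integrating against the intensity. The Harris inequality says that an increasing event and a decreasing event are negatively correlated.

Let $Z_0(t)$ be the work arriving in $[0,t]$, minus $t$. Any process with this law is called a \textit{netput process}. For $\theta<1$ we have $\E e^{\theta Z_0(t)}=e^{t\kappa(\theta)}$, where $\kappa(\theta)=\theta(\theta-\e)/(1-\theta)$. By Doob's inequality,
\begin{equation}\label{doob}
\Pp\Bigl(\sup_{s\le t}\theta Z_0(s)>z\Bigr)\le e^{-z+t\kappa(\theta)^+}.
\end{equation}
Let $W(s)$ be the supremum over $s'\le s$ of the work arriving in $[s',s)$, minus $s-s'$. Since $\kappa(\e)=0$, both $W(s)$ and $\sup_tZ_0(t)$ exceed any real $z$ with probability at most $e^{-\e^+z}$.

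Until the last subsection we work in heavy traffic, with $D$ large. We fix $\eta\in(0,1/5)$. The positive constants $c$ and $C$ depend only on $a$, $b$ and $\eta$. The \textit{rate} of a cumulative quantity is the upper limit of its mean over $[0,T]$ divided by $T$, as $T\to\infty$ in a fixed system.

Put $p=e^{-\e^+D}$ and $r(K)=\alpha_0/g(K)$. Since $\alpha_0=p|\e|/(1-e^{-|\e|D})$, we have $\gamma p/2\le\alpha_0\le\gamma p$. Every $K$ used below satisfies
\begin{equation}\label{K}
K\to\infty,\qquad K=O(\log D),\qquad \e^-K\to0.
\end{equation}
Hence $\gamma p/(4K)\le r(K)\le p$, and $g(K)\le g(\rho K)\le(\rho+o(1))g(K)$ for fixed $\rho>1$. To prove Theorem~1, it therefore suffices to bound $\alpha^G_{\cC}$ on each side by $(1+o(1))r(K)$ for some $K=(1+O(\eta))K_{\cC}$, and to let $\eta\to0$. We may pass to subsequences in order to separate cases.

A quantity is \textit{negligible} if it is $O(e^{-M(\gamma D+\log D)})$ for every fixed $M$. It is then $o(r(K))$, and it remains negligible after taking a square root or multiplying by a power of $De^{\gamma D}$. For example, $e^{-cD}$ is negligible.

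\subsection{The token process}
Choose $K$ as in (\ref{K}), and $y\ge0$, $m\ge0$ and $w$ such that
\begin{equation}\label{par}
w\ge2\max(y,bD),\qquad \frac{D^2/w}{\gamma D+\log D}\to\infty,\qquad \gamma m\to0.
\end{equation}
In particular, $\gamma w=o(D)$. Only the admission controller will need nonzero $y$ and $m$.

Give job $j$ the \textit{postponed deadline} $t_j+\max(d_j,y)$. The mean of $\max(d_j,y)$ is $D+n$, where $n=\int_0^yG(z)\,dz$. Let $Y'$ be the excess computed with postponed deadlines. For $u\ge w$ put
\[
B(u)=Y'(u-w,u)+D+n,\qquad Z(u)=Y'(0,u)-Y'(0,w).
\]
Then $Z(w+\cdot)$ is a netput process in the filtration that reveals each job at its postponed deadline. The variable $B(u)$ has the law of $Z_0(w-D-n)$, and depends only on jobs arriving from $u-w$ onwards. For $u\ge s+w$,
\begin{equation}\label{split}
Y'(s,u)+D+n=B(s+w)+Z(u)-Z(s+w).
\end{equation}

Define the \textit{floor} $F=\min(B,D/4)$ and the ceiling $H=D-m$. The floor is piecewise constant. It rises only at postponed deadlines, by at most the size of the job concerned. Let $U$ start from $U(w)=F(w)$, fall at unit speed while it is above the floor, and jump by $X_j$ at the postponed deadline of job $j$. When a jump takes it above $H$, \textit{tokens} are issued one at a time, each lowering $U$ by $K$, until $U\le H$. Thus $-w\le F\le U\le H$. This process is computed from all arrivals, whatever the policy does with them.

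Let $N(v,u]$ count the tokens issued in $(v,u]$. By construction,
\begin{equation}\label{dyn}
U(u)\ge U(v)+Z(u)-Z(v)-KN(v,u],
\end{equation}
with equality if $U>F$ on $(v,u)$. With (\ref{split}), this gives, for $u\ge s+w$,
\begin{equation}\label{cover}
Y'(s,u)+n-KN(s+w,u]\le U(u)-D+(B(s+w)-D/4)^+.
\end{equation}
Also,
\begin{equation}\label{V}
U(u)\le V(u):=\sup_{w\le v\le u}[B(v)+Z(u)-Z(v)]=B(u)+W(u-w),\qquad \Pp(V(u)>z)\le e^{-\e^+z}.
\end{equation}
The tail bound holds because $B(u)$ and $W(u-w)$ are independent and $\E e^{\e B(u)}=1$. Adding jobs can only increase $V(u)$.

Put $c_0=a/20$. Call $u\ge w$ \textit{bad} if, on $I_u=[u-w,u+w]\cap[w,\infty)$, either $|B|$ or the oscillation of $Z$ exceeds $c_0D$.

\head{Lemma 1} The probability that a given unit interval contains a bad time is negligible, uniformly in the interval. If $u$ is not bad, then the following hold within $I_u$: we have $F=B$, no token follows a time at which $U\le D/2$, and no visit to the floor follows a time at which $U>D/2$.

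\head{Proof} Apply (\ref{doob}) with $|\theta|$ a small multiple of $D/w$. Then $\e=o(|\theta|)$, so $\kappa(\theta)\le4\theta^2$. It follows that a netput process leaves $[-c_0D/2,c_0D/2]$ by time $3w$ with probability at most $2e^{-cD^2/w}$. This controls the oscillation of $Z$, and the values of $B$ on a grid of unit spacing. Between grid points, $B$ changes by at most the work with postponed deadlines in one unit interval plus the work arriving in another. This exceeds $c_0D/2$ with probability at most $Ce^{-cD}$. A union bound and (\ref{par}) prove the first assertion.

Now let $u$ not be bad. Starting from a level at most $D/2$, the process $U$ cannot exceed $D/2+c_0D<H$ within $I_u$. Starting above $D/2$, it stays above $\min(D/2,H-K)-c_0D>c_0D\ge F$.\done

\head{Lemma 2} The rate of tokens is $(1+o(1))r(K)$.

\head{Proof} Let $\psi(x)=(e^{\e x}-1-\e x)/\e^2$, interpreted as $x^2/2$ if $\e=0$. The generator of the netput process maps $\psi$ to the constant $1$. Let $\Delta_T$ be the total decrease in $\psi(U)$ caused by tokens up to time $T$. Dynkin's formula gives
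\[
\E\psi(U(T))-\E\psi(U(w))=\int_w^T\bigl(1+\E[\psi'(F(u));\,U(u)=F(u)]\bigr)\,du-\E\Delta_T .
\]
The left side is bounded in $T$. We first show that the expectation inside the integral is negligible for $u\ge2w$.

As long as $F=B$ and no token is issued, $U-B$ behaves as an ordinary workload. It jumps by $X_j$ at $t_j+w$, and otherwise falls at unit speed until it reaches zero. Let $A$ be the event that $U(u-w)\le D/2$ and that this workload, started from $(U-B)^+$ at time $u-w$, is zero at time $u$. The event $A$ depends only on arrivals before $u-w$, so it is independent of $B(u)$. Therefore
\[
\E[\psi'(B(u));A]=\Pp(A)\,\E\psi'(B(u))=0.
\]
By Lemma~1, unless $u$ is bad, $F(u)=B(u)$ and $A$ coincides with $\{U(u)=F(u)\}$. Moreover, $|\psi'(F)|\le|\psi'(B)|$ and
\[
\E\psi'(B(u))^2\le4we^{4\e^2w}\le4D^2e^{\gamma D}.
\]
The Cauchy--Schwarz inequality now proves the claim. Hence $\Delta_T$ has rate $1+o(1)$.

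By lack of memory, each jump across $H$ has a standard exponential overshoot $O$, independent of its epoch and of the past. The jump issues $\lceil O/K\rceil$ tokens, and the mean of this number tends to one. Since $\psi'(D-x)=e^{-\e x}(1/\alpha_0-\psi'(x))$, the tokens decrease $\psi(U)$ by
\[
\frac1{\alpha_0}\int_0^{K\lceil O/K\rceil}e^{-\e x}\bigl(1-\alpha_0\psi'(x)\bigr)\,dz,\qquad x=m-O+z\in[-O,m+K].
\]
For $0\le x\le m+K$, the term $\alpha_0\psi'(x)$ is at most $x/D$ if $\e\ge0$, and at most $\gamma x$ if $\e<0$. It therefore tends to zero uniformly. For $x<0$, its modulus is at most $\gamma Oe^{|\e|O}$. So the decrease, multiplied by $r(K)$, tends to one for each fixed $O$ and is dominated by $C(1+O)^2e^{O/2}$. Its mean is thus $(1+o(1))/r(K)$, and the lemma follows.\done

\bigskip
Call a job \textit{large} if its size is in $[K,K+1]$. The \textit{pool} $J(u)$ of a token issued at $u$ will consist of the jobs for which $(t_j-u,u_j-u)$ lies in a specified subset of $[-w,0]^2$. Let $\Lambda$ be the mean number of large jobs in a pool. Our policies match tokens with distinct large jobs of their pools. The matchings are \textit{maximal}, in the sense that the pool of an unmatched token contains no unmatched large job.

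\head{Lemma 3} Suppose that $\gamma^2w\le1$ if $\e<0$. In any maximal matching, the rate of unmatched tokens is at most $Cpe^{-\gamma\Lambda/8}$ plus a negligible term.

\head{Proof} First count the tokens whose pools hold at most $\Lambda/2$ large jobs. A job of size $x$ with postponed deadline $u$ issues at most $\lceil x/K\rceil$ tokens. It issues none unless $V(u)>H-x$, where $V$ is computed from the other jobs. This event is increasing. The event that at most $\Lambda/2$ of the other jobs are large and in $J(u)$ is decreasing, and has probability at most $e^{-\Lambda/8}$. By the Mecke formula, the Harris inequality and (\ref{V}), these tokens have rate at most $Cpe^{-\Lambda/8}$.

Any other unmatched token has more than $\Lambda/2$ further tokens within distance $w$. It is therefore the first or the last of a run of $k+1$ consecutive tokens spanning a time at most $w$, where $k=\lceil\Lambda/4\rceil$. Runs that start at bad times have negligible rate, by Lemma~1 and the Cauchy--Schwarz inequality on unit intervals.

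Suppose that a run starts at a time $u$ that is not bad, from a jump with overshoot $O$. The floor is not visited during the run, so equality in (\ref{dyn}) gives
\[
O+\sup_{t\le w}[Z(u+t)-Z(u)]>kK.
\]
The quantity $w\kappa(\gamma)$ is at most $2\gamma w/D$ if $\e\ge0$, and at most $4\gamma^2w$ otherwise, so it is bounded. By (\ref{doob}), the displayed event has conditional probability at most $Ce^{\gamma O-\gamma k}$. Jumps across $H$ have rate at most $2p$ by Lemma~2, and each starts at most $\lceil O/K\rceil$ runs. Averaging over $O$ completes the proof.\done

\subsection{Lower bounds in Theorem 1}
Take $y=m=0$, $w=2bD$ and $K=(1+\eta)K_{\cC}$. Let $\tau=0$, $bD$ and $\infty$ for the classes \textit{AC}, \textit{ON} and \textit{CL}, respectively. Apart from independent randomization, whether job $j$ is lost is determined by the jobs that arrive by time $t_j+\tau$.

Let $\Pi_j$ be the event that the window of $j$ lies in an interval of length at least $2bD$ with positive excess. Let $q_j$ be its conditional probability given the jobs that arrive by $t_j+\tau$. This quantity does not depend on the policy.

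\head{Lemma 4} Given $t_j=t$ and $X_j=x$, we have $\E q_j^2\le C\gamma p\,e^{K_{\cC}+\e^+x}$.

\head{Proof} If $\e\le1/D$, this is trivial, because $p\ge1/e$ and $\gamma e^{K_{\cC}}\ge1$. Let $\e>1/D$. In this proof, $Y$ and $W$ are computed from the jobs other than $j$. The event $\Pi_j$ requires $Y(s,u)>-x$ for some $s\le t$ and $u\ge t+d_j$ with $u-s\ge2bD$. If $u\le t+bD$, this forces $s\le t-bD$.

If $u_0-s_0\ge bD$, then
\begin{equation}\label{three}
\sup_{s\le s_0,\ u_0\le u\le u_0+h}Y(s,u)=W(s_0)+Y(s_0,u_0)+M_h,
\end{equation}
where $M_h$ is the supremum over $[0,h]$ of the netput process formed by the jobs due after $u_0$. The three terms involve disjoint sets of jobs and are independent. Also, $\E e^{\e Y(s_0,u_0)}=p$. Cases with $s_0<0$ are void below.

{\sc Case 1.} Let $\tau=\infty$. Apply (\ref{three}) with $h=\infty$, once with $(s_0,u_0)=(t-bD,t)$ and once with $(t,t+bD)$. The sum $W(s_0)+M_\infty$ exceeds $z$ with probability at most $(1+\e z^+)e^{-\e z}$. Taking $z=-x-Y(s_0,u_0)\le bD$ gives $\Pp(\Pi_j)\le2(1+\e bD)pe^{\e x}$. This suffices, since $\gamma e^{K_{CL}}=1+\e D$.

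{\sc Case 2.} Let $\tau=0$ or $bD$. Put
\[
\nu(u)=\int_0^{(u-t-\tau)^+}G(z)\,dz,
\]
so that $\lambda\nu(u)$ is the mean number of jobs that arrive after $t+\tau$ and are due by $u$. Cut $[t,\infty)$ at $t+bD$, and at the points where $\e^2\nu$ is a positive integer. For each $i\ge0$, this gives at most two pieces on which $i\le\e^2\nu\le i+1$. For such a piece $I$, define $q_I$ in the same way as $q_j$, but with the right endpoint $u$ restricted to $I$.

Condition on $d_j$. Either $q_I=0$, or $I\cap[t+d_j,\infty)$ is an interval $[u_0,u_0+h]$. Take $s_0=t-bD$ if $I$ is to the left of $t+bD$, and $s_0=t$ otherwise. Write the right side of (\ref{three}) as $\xi+\Xi$, where $\xi$ is the work that arrives after $t+\tau$ and is due by $u_0$. The variable $\xi$ is independent of the pair formed by $\Xi$ and the arrivals up to $t+\tau$. Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality, followed by the tail bound for $W(s_0)$, gives
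\[
\E[q_I^2\mid d_j]\le\Pp\bigl(\min(\xi,\xi')+\Xi>-x\bigr)
\le pe^{\e x}\;\E e^{\e M_h}\;\frac{(\E e^{\e\xi/2})^2}{\E e^{\e\xi}}.
\]
The last fraction equals $\exp\{-\e^2\nu(u_0)/(2-\e)\}$, which is at most $e^{-i/2}$.

Next, split $[0,h]$ into blocks of length $\e^{-2}$. The martingale $e^{\e Z_0}$ has mean one at the start of each block, and $\kappa(2\e)\le4\e^2$. Doob's $L^2$ inequality, applied to the increments over each block, gives $\E e^{\e M_h}\le C(1+\e^2h)$.

The mean of $h$ with respect to $d_j$ is $\int_IG(u-t)\,du$. For $\tau=0$, this is the increment of $\nu$ over $I$, and so is at most $\e^{-2}$. For $\tau=bD$, it is at most $|I|\le2bD+\e^{-2}$, because $\nu$ has unit slope beyond $t+2bD$. Thus
\[
\E q_I^2\le Cpe^{\e x}(1+\e^2\tau)e^{-i/2}.
\]
Since $q_j\le\sum_Iq_I$ and $1+\e^2\tau\le C\gamma e^{K_{\cC}}$, Minkowski's inequality completes the proof.\done

\bigskip
Consider an excursion of $U$ above the floor that issues $k\ge1$ tokens by time $T$. Let it begin at $v$, and let the last of these tokens be issued at $u$. Before any token at $v$, the level of $U$ is at most $B(v)$. Just before the last token, the level exceeds $D$. Hence (\ref{split}) gives $Y(v-w,u)>(k-1)K$. Under any policy, the lost jobs with windows in $[v-w,u]$ have at least this much work, so they satisfy $\sum\lceil X_j/K\rceil\ge k$.

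Let $\mu_j$ be the number of these intervals that contain the window of $j$. If $\mu_j\ge2$, then a token is followed by a visit to the floor within $[u_j,u_j+w]$. So $u_j$ is bad, or less than $w$. Also, $\mu_j-1$ is at most the number of deadlines in $[u_j,u_j+w]$. By Lemma~1 and the Cauchy--Schwarz inequality on unit intervals, $\sum_j(\mu_j-1)^+\lceil X_j/K\rceil$ has negligible rate. Up to this error,
\[
\E N(w,T]\le\E\sum_{t_j\le T}1_{\{j\ \rm lost\}}1_{\Pi_j}\lceil X_j/K\rceil
=\E\sum_{t_j\le T}1_{\{j\ \rm lost\}}\,q_j\lceil X_j/K\rceil .
\]
Each term of the last sum is at most $1_{\{j\ \rm lost\}}+1_{\{X_j>K\}}q_j^2\lceil X_j/K\rceil^2$. By Lemmas~2 and~4 and the Mecke formula, the loss ratio $\alpha$ of any policy in $\cC$ satisfies
\[
(1+o(1))r(K)\le\lambda\alpha+C\gamma p\,e^{K_{\cC}-(1-\e^+)K}.
\]
The last term is $o(\gamma p/K)$, and hence $o(r(K))$. This proves the three lower bounds.\done

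\subsection{Upper bound for admission control}
For a finite set $S$ of jobs and a finite union $\Omega$ of compact intervals, let $f_S(\Omega)$ be the work of the jobs of $S$ with windows in $\Omega$, minus the length of $\Omega$. This is the sum of the excesses of the components of $\Omega$. Put $L(S)=\max_\Omega f_S(\Omega)$, where $\Omega$ may be empty. The next lemma holds for all $\lambda$ and $D$.

\head{Lemma 5} Suppose that an online rule refuses some large jobs on arrival, and passes the others to \textit{EDF-EAC}. Let $S_T$ be the set of jobs passed on by time $T$. The mean number of these jobs refused by \textit{EAC} is at most $2\E L(S_T)$. If the rule refuses nothing, it is at most $\E L(S_T)$.

\head{Proof} Let $S$ be the set of jobs passed on before $j$. Then $L(S\cup\{j\})-L(S)=(X_j-c_j)^+$, where $c_j\ge0$ depends only on $S$ and the window of $j$.

Let $R\subset S$ be the set of jobs admitted so far, which is feasible. If \textit{EAC} refuses $j$, then $f_{R\cup\{j\}}(I)>0$ for some interval $I$. Let $\Omega$ attain $L(S)$. Counting jobs and lengths, and using $f_R\le0$, we get
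\[
f_{S\cup\{j\}}(\Omega\cup I)\ge f_S(\Omega)+f_{R\cup\{j\}}(I)-f_R(\Omega\cap I)>L(S).
\]
So refusal requires $X_j>c_j$, which has conditional probability $e^{-c_j}$. On the other hand, the conditional mean increase of $L$ is at least
\[
\int_{c_j}^\infty(x-c_j)e^{-x}1_{\{x\notin[K,K+1]\}}\,dx\ge(1-1/e)\,e^{-c_j}.
\]
It equals $e^{-c_j}$ if the rule refuses nothing. Summing over arrivals proves the lemma.\done

\bigskip
{\sc Case 1.} Let $\e\ge-D^{-2/3}$. Choose
\[
n=\gamma^{-2+4\eta},\qquad m=\gamma^{-1+\eta},\qquad K=(1-5\eta)K_{AC},\qquad w=2(bD+n),
\]
and let $y$ solve $\int_0^yG=n$. Then $y\le D+n$ and $D^2/w\ge c\min(D,\gamma D^{1+4\eta})$, so (\ref{par}) holds. If $\e<0$, then $\gamma^2w\to0$. Take the pools
\[
J(u)=\{j:\ t_j>u-y,\ u_j\le u\}.
\]
A pool holds $\lambda n$ jobs on average, so $\gamma\Lambda\ge c\gamma^{-\eta}$.

A job with postponed deadline at most $u$ arrives by $u-y$. Hence a token at $u$ is known before any job of its pool arrives. The policy is as follows. If an arriving large job belongs to the pool of a token that is still unmatched, it is matched with the earliest such token and refused. The other jobs, which form a set $S$, are passed to \textit{EDF-EAC}. This is an admission control policy, and its matching is maximal. By Lemmas~2 and~5, it remains to show that $L(S_T)$ has rate $o(r(K))$.

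Take disjoint intervals of positive excess that attain $L(S_T)$, and round their ends outwards to integers $s$ and $u$. This lowers each excess by at most $2$. The intervals have length at least $aD$. So their rounded left ends are distinct, their rounded right ends are distinct, and the sets $(s+w,u]$ are disjoint.

If $u-s<w$, then $Y_S(s,u)+2$ is at most $2-aD$ plus the supremum, over a time $w$, of the netput of the arrivals after $s$. The positive part of this bound has negligible mean, by (\ref{doob}) with the $\theta$ of Lemma~1.

If $u-s\ge w$, then $Y(s,u)$ equals $Y'(s,u)$ plus the work of $J(u)$. Each job matched with a token in $(s+w,u]$ has its window in $[s,u]$ and size at least $K$. Let $N^*$ count unmatched tokens, and let $\zeta(u)$ be the work of $J(u)$ plus $2-n$. Then (\ref{cover}) gives
\[
Y_S(s,u)+2\le KN^*(s+w,u]+(B(s+w)-D/4)^++(U(u)-D+\zeta(u))^+.
\]
By Lemma~3, the first terms have total rate at most $CKp\exp(-c\gamma^{-\eta})$, up to a negligible error. The second term has negligible mean.

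For the third term, note that the jobs of $J(u)$ have postponed deadlines after $u$. So $\zeta=\zeta(u)$ is independent of $U(u)$, and it has the law of $Z_0(n)+2$. Put $\theta=m/(8n)$. Then $\theta\to0$ and $\theta/\gamma\to\infty$, so $\kappa(\theta)\le2\theta^2$. From $U\le D-m$ and (\ref{V}),
\[
\E(U(u)-D+\zeta)^+\le p\,\E[\zeta e^{\gamma\zeta};\zeta>m]
\le\frac p\gamma\,\E e^{\theta\zeta-\theta m/2}
\le\frac{Cp}\gamma\exp\bigl(-\gamma^{-2\eta}/32\bigr).
\]
Since $K\le\log(1/\gamma)$, all these bounds are $o(\gamma p/K)$. Summing over integer endpoints shows that $L(S_T)$ has rate $o(r(K))$.

{\sc Case 2.} Let $\e<-D^{-2/3}$. Then $\alpha_0\sim\gamma\sim|\e|$. Choose $K$ with $\lambda(K+1)e^{-K}=(1+\eta)|\e|$, so that $K\sim K_{AC}$. Refuse every job of size above $K$, and pass the others to \textit{FCFS-EAC}. The first step loses a fraction $e^{-K}\sim(1+\eta)r(K_{AC})$ of the jobs, and leaves the load $1-\eta|\e|$.

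The second step refuses a job only if an uncontrolled queue fed by the remaining jobs has workload above $aD-K$. At $\theta=\eta|\e|/2$, the cumulant per unit time of the net input to this queue is at most $-\eta|\e|\theta+2\theta^2=0$. By Doob's inequality, the refusal probability is at most $e^{-\theta(aD-K)}\le\exp(-cD^{1/3})$. This is $o(r(K_{AC}))$, and letting $\eta\to0$ gives the required bound.\done

\subsection{Upper bounds for online and clairvoyant policies}
If $\e\le D^{-1/2}$, then $K_{ON}=K_{AC}+O(1)$. If $\e\le1/D$, then $K_{CL}=K_{AC}+O(1)$. In these ranges the admission controller suffices. Otherwise take $y=m=0$ and make the following choices.
\begin{enumerate}
\item For \textit{ON}, take $w=2bD$ and $K=(1-\eta)\log(\e D)\sim(1-\eta)K_{ON}$. The pool $J(v)$ consists of the jobs due in $[v-aD/2,v]$.
\item For \textit{CL}, take $w=2bD+D^{1-\eta}/\gamma$ and $K=(1-2\eta)\log D$. The pool $J(v)$ consists of the jobs with windows in $[v-w,v]$.
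\end{enumerate}
In both cases (\ref{par}) holds, and $\gamma\Lambda\ge cD^{\eta/2}$. Match each token, in order of issue, with an unmatched large job of its pool if there is one.

The clairvoyant policy removes the matched jobs at the outset. For the online policy, note that a token at $v$ and its whole pool are known at time $v-aD$. The matched job is discarded at that time if it is still present. Both policies serve the jobs present by \textit{EDF}, and drop a job when its deadline passes. By Lemma~2, it suffices to show that unmatched jobs miss their deadlines at rate $o(r(K))$. We have to allow for the service that the online policy wastes on jobs discarded later.

Suppose that an unmatched job misses its deadline $u\ge D^4+w$. Let $s$ be the supremum of the earlier times at which the server is idle, serves a job due after $u$, or serves a job that is eventually matched. Let $R$ consist of the missed job and the jobs served during $(s,u)$. These jobs are unmatched and due by $u$, and their work exceeds $u-s$.

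We claim that $u-s>D^4$, or $s$ is bad, or $(s,u]$ contains an unmatched token. Assume that none of these holds. Since $s$ is not bad,
\begin{equation}\label{short}
\text{the work due in }[s+aD/2,u']\text{ is at most }u'-s-aD/2+c_0D
\end{equation}
whenever $s+aD/2\le u'\le s+w$.

{\sc Case 1.} Just before $s$, the server is idle or serves a job due after $u$. Then all windows of $R$ lie in $[s,u]$. If $u\le s+w$, this contradicts (\ref{short}). If $u>s+w$, then (\ref{cover}) shows that $[s,u]$ has no positive excess once the jobs matched with tokens in $(s+w,u]$ are removed. This is again a contradiction.

{\sc Case 2.} Just before $s$, the server works on the job matched with a token at $v$. This can happen only under the online policy. Then $s+aD\le v\le s+w$, and that job is due no earlier than $v-aD/2\ge s+aD/2$. By the \textit{EDF} rule and (\ref{support}), every job of $R$ is due in $[s+aD/2,u]$. If $u\le v$, this contradicts (\ref{short}).

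Let $u>v$. Since $U(v)>D-K$ and $U(u)\le D$, inequality (\ref{dyn}) bounds the work due in $(v,u]$ by $u-v+K+KN(v,u]$. The jobs matched with the tokens in $(v,u]$ are due in $[s+aD/2,u]$ and do not belong to $R$. Adding (\ref{short}) with $u'=v$, and subtracting the work of these jobs, bounds the work of $R$ by
\[
u-s-aD/2+c_0D+K<u-s.
\]
This contradiction proves the claim.

If $u-s>D^4$, then the work due in $[s,u]$ exceeds $u-s$. Apply Doob's inequality backwards in time, with $\theta=\e/2$ and $\kappa(\theta)\le-\e^2/4$. The probability that this happens for some $u$ in a given unit interval is at most $2e^{-\e^2D^4/4}$, which is negligible because $\e>1/D$. Misses of this kind therefore have negligible rate. By Lemma~1, so do the misses with $u-s\le D^4$ and $s$ bad.

Finally, an unmatched token can account for misses in at most $D^4+2$ unit intervals. Except with negligible probability, such an interval holds at most $D$ deadlines. By Lemma~3, the remaining misses have rate at most $CD^5p\exp(-cD^{\eta/2})$ plus a negligible term. This is $o(r(K))$, and the proof of Theorem~1 is complete.\done

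\subsection{The remaining results}
\textit{Proof of Proposition 1.} Since $\e K_{AC}\to0$, we have $g(\rho K_{AC})\sim\rho K_{AC}$ for each fixed $\rho>0$. If $\e\le D^{-1/2+o(1)}$, then $K_{ON}\sim K_{AC}$, and Theorem~1 gives $\alpha^G_{AC}\sim\alpha^G_{ON}$. Otherwise, $\e\ge D^{-1/2+\sigma}$ along a subsequence, for some $\sigma>0$. There $K_{ON}\ge(1+2\sigma)K_{AC}$, so the ratio is at least $1+2\sigma-o(1)$.

For $\e\le0$, we have $K_{ON}=K_{CL}$. For $\e>0$,
\[
e^{K_{ON}}=1/\gamma+\gamma D-1\ge\sqrt D,
\]
so $K_{CL}\le2K_{ON}$. Concavity of $g$ gives $g(K_{CL})\le2g(K_{ON})$. Example~1 with $\beta=1/2$ shows that the factor is attained.\done

\head{Proof of Proposition 2} Let $\lambda<1$. Put $\sigma_0=0$, and let $\sigma_k$ be the first $u$ for which the jobs with windows in $[\sigma_{k-1},u]$ are infeasible. Every policy loses a job with window in $[\sigma_{k-1},\sigma_k]$.

Reveal the jobs in order of deadline, so that $\sigma_k$ is a stopping time. Let $O_k$ be the maximum of $Y(s,\sigma_k)$ over $s\in[\sigma_{k-1},\sigma_k]$. This is the amount by which the job due at $\sigma_k$ exceeds the room left for it by the jobs revealed earlier. By lack of memory, $\E[O_k\mid\sigma_k]=1$. Let $M_k$ be the supremum over $u\ge\sigma_k$ of the work due in $(\sigma_k,u]$, minus $u-\sigma_k$. The deadlines form a Poisson process of intensity at most $\lambda$. Hence $\E[M_k\mid\sigma_k]\le\lambda/\e$, the mean stationary workload of the $M/M/1$ queue.

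Let $[s,u]$ have positive excess, with $\sigma_{k-1}\le s<\sigma_k$. Then $u\ge\sigma_k$ and $Y(s,u)\le O_k+M_k$. Disjoint intervals correspond to different $k$. If $S_T$ is the set of all arrivals in $[0,T]$, it follows that
\[
\E L(S_T)\le(1+\lambda/\e)\,\E\#\{k\ge1:\sigma_k\le T+bD\}.
\]
Since $1+\lambda/\e=1/\e$, Lemma~5 proves the first assertion.

Let $\lambda>1$. The lost jobs among the arrivals in $[0,T]$ have mean work at least $(\lambda-1)T-bD$. If $\ell$ is their mean number, the Cauchy--Schwarz inequality bounds this mean work by $(2\lambda T\ell)^{1/2}$. Letting $T\to\infty$ proves the second assertion.\done

\head{Proof of Theorem 2} For the upper bound, it suffices to bound $\alpha^G_{AC}/\alpha^G_{CL}$ along an arbitrary sequence of loads, and we may pass to subsequences. If $\lambda$ stays away from one, the ratio is bounded, by Proposition~2. If $\lambda\to1$ with $\e\le0$, it tends to one, by Theorem~1. If $\lambda\to1$ with $\e>0$, Theorem~1 gives
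\[
\frac{\alpha^G_{AC}}{\alpha^G_{CL}}\le(1+o(1))\,\frac{\min(\log D,\,1/\e)}{\log(1/\gamma)}.
\]
When $1/\gamma\ge\log D$, this is at most $(1+o(1))\log D/\log\log D$. When $1/\gamma<\log D$, we have $\e\sim\gamma$, and the same bound follows because $z/\log z$ increases for $z>e$.

For the lower bound, take $\e=1/(\log D\,\log\log D)$. Then $K_{AC}\sim\log\log D$, $K_{ON}\sim\log D$ and $\e K_{ON}\to0$. Theorem~1 gives $\alpha^G_{AC}/\alpha^G_{ON}\sim\log D/\log\log D$. Since $\alpha^G_{CL}\le\alpha^G_{ON}$, both suprema have the stated behaviour.\done

\begin{thebibliography}{14}
\bibitem{tp} D. Towsley and S. S. Panwar. On the optimality of minimum laxity and earliest deadline scheduling for real-time multiprocessors. In \textit{Proc. EUROMICRO-90 Workshop on Real-Time}, pages 17--24, 1990.
\bibitem{klrs} {\L}. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. Heavy traffic analysis for EDF queues with reneging. \textit{Annals of Applied Probability}, 21:484--545, 2011.
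\bibitem{djs} S. Das, L. Jenkins and D. Sengupta. Comparison of loss ratios of different scheduling algorithms. arXiv:1101.1466, 2011.
\bibitem{djs2} S. Das, D. Sengupta and L. Jenkins. Analysis of an M/M/1+G system operated under the FCFS policy with exact admission control. Technical Report ASD/2012/7, Indian Statistical Institute, 2012.
\bibitem{djs3} S. Das, L. Jenkins and D. Sengupta. Loss ratio of the EDF scheduling policy with early discarding technique. \textit{Information Processing Letters}, 113:165--170, 2013.
\bibitem{cemss} L. Chen, F. Eberle, N. Megow, K. Schewior and C. Stein. A general framework for handling commitment in online throughput maximization. arXiv:1811.08238, 2018.
\bibitem{ems} F. Eberle, N. Megow and K. Schewior. Optimally handling commitment issues in online throughput maximization. In \textit{Proc. European Symposium on Algorithms}, article 41, 2020.
\bibitem{hrv} E. Hyyti\"a, R. Righter and J. Virtamo. Meeting soft deadlines in single- and multi-server systems. In \textit{Proc. International Teletraffic Congress}, 2016.
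\bibitem{ssx} J. Spencer, M. Sudan and K. Xu. Queuing with future information. \textit{Annals of Applied Probability}, 24:2091--2142, 2014.
\bibitem{xu} K. Xu. Necessity of future information in admission control. arXiv:1506.04263, 2015.
\bibitem{bray} R. L. Bray. The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538, 2026.
\bibitem{barrer} D. Y. Barrer. Queuing with impatient customers and ordered service. \textit{Operations Research}, 5:650--656, 1957.
\bibitem{horn} W. A. Horn. Some simple scheduling algorithms. \textit{Naval Research Logistics Quarterly}, 21:177--185, 1974.
\bibitem{lp} G. Last and M. Penrose. \textit{Lectures on the Poisson Process}, Chapters 4 and 20. Cambridge University Press, 2017.
\end{thebibliography}
\end{document}
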